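# An Approximation Scheme for Online Label Ranking with a Fixed Margin

Claude

*Autonomous unpublished manuscript*

**Abstract**

In label ranking a learner orders $k$ labels, and it errs unless all the relevant labels come first. Standard mistake bounds compare the learner with the hinge loss of a linear competitor. We compare it with the *number* $L$ of examples on which the competitor fails to attain margin $\gamma$. For instances and weight vectors in the unit ball, we give a randomized, improper online algorithm that makes at most $(1+\varepsilon)L+k^{O(1/\sqrt\varepsilon)}2^{O(1/(\varepsilon\gamma))}$ mistakes in expectation on every sequence. For fixed $\varepsilon$ and $\gamma$, the running time and the additive term are polynomial in $k$. The same scheme gives distribution-free agnostic learning of multiclass linear classifiers with a fixed margin. It rests on a sum-of-squares inequality for antichains of label sets. For small $\varepsilon$, margins $\gamma\le\sqrt\varepsilon$ and large $k$, we show that every convex surrogate of this accuracy has size $k^{\Omega(1/\sqrt\varepsilon)}$, so the exponent is optimal among convex surrogates. Under a conjecture on refuting random XOR formulas, no polynomial-time algorithm has an exponent that is independent of $\varepsilon$ and $\gamma$.

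## 1 Introduction and Problem Setting

A label ranker receives an instance and sorts a fixed collection of labels, aiming to put the relevant ones on top. A mail program that proposes tags for a message is a typical example. Even if a linear ranker describes the user's habits well, some messages will be tagged carelessly or for reasons that are not visible in the text. If the best linear ranker fails on a tenth of the messages, we would like the learner to fail on about a tenth as well.

Crammer and Singer [6] extended the Perceptron to this task. Shalev-Shwartz and Singer [21] then derived additive and multiplicative updates from a single dual ascent principle. Their bounds charge the competitor its hinge loss. At margin $\gamma$, one bad example can therefore cost as much as $1+2/\gamma$ mistakes, and the bounds can be vacuous once the fraction of bad examples is of order $\gamma$.

For two labels, Shalev-Shwartz, Shamir and Sridharan [20] removed this factor by a kernel method whose cost is exponential in roughly $1/\gamma$. Daniely, Linial and Shalev-Shwartz [9] showed that kernel methods cannot avoid an exponential cost. For many labels the available methods are less satisfactory. Aggregating Perceptron experts as in [3] takes time exponential in $k$. Tournament reductions to binary problems lose a constant factor [4]. Recent agnostic algorithms for multiclass linear classifiers need no margin, but they assume Gaussian or log-concave instances [10, 11].

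The obstacle is that the region in which one label wins is an intersection of $k-1$ halfspaces. With binary features it can be a conjunction of $k-1$ variables. Such a function has approximate degree $\Theta(\sqrt k)$ [19], and the fastest agnostic learner for conjunctions that we know of takes time $2^{\tilde O(k^{1/3})}$ [12].

We show that the ratio $1+\varepsilon$ is nevertheless attainable in time polynomial in $k$, for any fixed $\varepsilon$ and margin. To our knowledge this is new even for batch multiclass classification. The learner never has to decide whether the competitor is right on a given label set. It only has to arbitrate between sets that conflict, and one comparison of two labels settles each conflict.

Several of our tools are borrowed. Pseudo-expectations come from the sum-of-squares method [18, 2], and semidefinite relaxations were used for improper online learning in [16, 5]. The kernel representation follows [20], and the update is a form of projected gradient descent [24]. The lower bounds adapt the pattern matrix method [22] and the reductions from random formulas in [8, 7]. Our contribution is a convex loss that tracks ranking mistakes to within $\varepsilon$ for any number of labels, the inequality that makes this possible (Lemma 1), and the matching bound for convex surrogates.

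We now fix the setting, which is that of [21] with randomized predictions. Write $[k]=\{1,\dots,k\}$ with $k\ge2$, and $[a]_+=\max\{a,0\}$. On trial $t$ the learner sees $\mathbf x^t\in\mathbb R^n$ with $\|\mathbf x^t\|_2\le X$, where $X\ge1$ is known. It outputs a ranking $\boldsymbol\rho^t\in\mathbb R^k$ and then sees a set $Y^t\subseteq[k]$. Let $E(Y)=Y\times([k]\setminus Y)$. A ranking $\boldsymbol\rho$ is *correct* on $Y$ if $\rho_r>\rho_s$ for all $(r,s)\in E(Y)$, and it *errs* otherwise. We denote by $M$ the number of trials on which the learner errs. Multiclass classification is the case $|Y^t|=1$.

A competitor $\bar{\boldsymbol\omega}=(\boldsymbol\omega_1,\dots,\boldsymbol\omega_k)$ is *admissible* if $\|\boldsymbol\omega_r\|_2\le1$ and $|\langle\boldsymbol\omega_r,\mathbf x^t\rangle|\le1$ for all $r$ and $t$. This covers both geometries of [21]. In the Euclidean one, $X=1$. In the entropic one, the weights lie in the simplex, the instances are binary, and $X=\sqrt n$. The competitor makes a *margin error* on $(\mathbf x,Y)$ if
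$$\langle\boldsymbol\omega_r-\boldsymbol\omega_s,\mathbf x\rangle<\gamma\quad\text{for some }(r,s)\in E(Y).$$
Let $L^\gamma(\bar{\boldsymbol\omega})$ be its number of margin errors. This is the number of trials on which its hinge loss is positive.

**Theorem 1** *Let $\varepsilon,\gamma\in(0,1]$ and $X\ge1$. There is a randomized online algorithm such that, for every sequence of examples with $\|\mathbf x^t\|_2\le X$ and every admissible competitor,*
$$\mathbb E[M]\;\le\;(1+\varepsilon)\,L^\gamma(\bar{\boldsymbol\omega})+B,\qquad B=k^{O(1/\sqrt\varepsilon)}\,(2X)^{O(1/(\varepsilon\gamma))}. \tag{1}$$
*Its time per trial is polynomial in $k^{1/\sqrt\varepsilon}$, in $1/\gamma$, and in the length of the input seen so far. The hidden constants are absolute.*

The additive term does not depend on the number of trials. For fixed $\varepsilon$ and $\gamma$, it is independent of $n$ in the Euclidean geometry and polynomial in $n$ in the entropic one. The algorithm is improper, in that its rankings need not come from a linear ranker.

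Randomization is necessary for any ratio below 2. With two labels and one repeated instance, an adversary can make a deterministic learner err on every trial, while one of the two constant rankings errs on at most half of them.

## 2 Label Ranking by Pseudo-Expectations

In this section we construct the loss and the prediction rule for a single trial. Let $d=2^J$ be the smallest power of two with $d\ge8/\sqrt\varepsilon$, and set
$$\beta=8/d^2,\qquad D=4d+2,\qquad W=9^d .$$
Then $\varepsilon/32<\beta\le\varepsilon/8$, and so $1/(1-4\beta)\le1+\varepsilon$.

For each pair $r<s$ we introduce a variable $z_{rs}\in\{\pm1\}$, and we put $z_{sr}=-z_{rs}$. The value $z_{rs}=1$ means that $r$ precedes $s$. Transitivity is not required. By a *polynomial* in $z$ we mean a real function on this cube, written in multilinear form as $p=\sum_A\hat p(A)\chi_A$, where $\chi_A=\prod_{e\in A}z_e$. The norm $\|p\|_1=\sum_A|\hat p(A)|$ is submultiplicative. The number $N$ of monomials of degree at most $D$ satisfies $N\le k^{2D}$.

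Let $\Sigma_a$ be the cone of sums of squares of polynomials of degree at most $a$. A *pseudo-expectation* is a linear functional $\Lambda$ on the polynomials of degree at most $D$ such that $\Lambda(1)=1$ and $\Lambda\ge0$ on $\Sigma_{2d+1}$. We identify $\Lambda$ with the vector of its moments $\Lambda_A=\Lambda(\chi_A)$. The pseudo-expectations form a closed convex set $\mathcal K\subset\mathbb R^N$, which contains the expectation under every distribution on the cube.

We need a substitute for the probability that $z$ is correct on $Y$. That event may involve $k^2/4$ variables, so $\Lambda$ cannot be applied to its indicator. We use the best low-degree upper estimate instead, in the manner of a Christoffel function [23]. For a set $E$ of ordered pairs define
$$\mathcal P(E)=\{p:\ \deg p\le2d,\ \ \|p\|_1\le W,\ \ p(z)=1\text{ whenever }z_e=1\text{ for all }e\in E\},$$
and let
$$R(\Lambda,Y)=\min_{p\in\mathcal P(E(Y))}\Lambda(p^2). \tag{2}$$
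The set $\mathcal P(E)$ is a polytope that contains the constant 1. Hence $0\le R\le1$ on $\mathcal K$. As a minimum of linear functions, $R$ is concave in $\Lambda$.

The sets on which a ranking is correct form a chain under inclusion. True probabilities of correctness therefore sum to at most 1 over any *antichain*, that is, any family in which no set contains another. The next lemma says that $R$ almost has the same property, with an error that does not depend on $k$.

**Lemma 1** *For every $\Lambda\in\mathcal K$ and every antichain $Y_1,\dots,Y_q$ of subsets of $[k]$,*
$$\sum_{i=1}^qR(\Lambda,Y_i)\;\le\;1+\beta q .$$

We defer the proof to Appendix A. Our loss is the convex function
$$\ell(\Lambda;Y)=\frac{[\,1-\beta-R(\Lambda,Y)\,]_+}{1-4\beta}. \tag{3}$$

**Lemma 2** *For every $\Lambda\in\mathcal K$ there is a distribution over rankings whose probability of erring on $Y$ is at most $\ell(\Lambda;Y)$, simultaneously for all $Y\subseteq[k]$.*

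**Proof** Call $Y$ *heavy* if $R(\Lambda,Y)>3\beta$, and give each set the weight
$$\phi(Y)=\min\left\{1,\ \frac{[R(\Lambda,Y)-3\beta]_+}{1-4\beta}\right\}.$$
Only heavy sets have positive weight, and a single set has weight at most 1. By Lemma 1, an antichain of $q\ge2$ heavy sets has total weight at most $(1-2\beta q)/(1-4\beta)\le1$. Thus every antichain has weight at most 1.

We now use the weighted form of Dilworth's theorem [13]. In a finite poset with nonnegative weights, the maximum weight of an antichain equals the minimum total mass of a nonnegative combination of chains that covers each element at least to its weight. After adding the empty chain if necessary, we obtain a random chain $\mathcal C$ with $\Pr[Y\in\mathcal C]\ge\phi(Y)$ for all $Y$.

Let $\rho_r$ be the number of members of $\mathcal C$ that contain $r$. Suppose that $Y\in\mathcal C$, $r\in Y$ and $s\notin Y$. Every member that contains $s$ is a proper superset of $Y$, so $\rho_r>\rho_s$. The ranking is therefore correct on all members of $\mathcal C$. It errs on $Y$ with probability at most $1-\phi(Y)\le\ell(\Lambda;Y)$. ■

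## 3 The Derived Online Update

It remains to learn a good pseudo-expectation as a function of the instance. We first represent each competitor linearly in a kernel space, and then describe an update that competes with this representation.

**Representing a competitor** We use a standard approximation of the sign function (see, for example, [14]). For $a,\delta\in(0,1/2]$ there is an odd polynomial $\sigma$ of degree $O(\log(1/\delta)/a)$ such that $|\sigma|\le1$ on $[-1,1]$ and $\sigma\ge1-\delta$ on $[a,1]$. Take $a=\gamma/2$ and $\delta=\beta/(2DW^2)$, and let $\Delta=O(d/\gamma)$ be a positive integer that bounds the degree. Note that $D\Delta=O(1/(\varepsilon\gamma))$.

Define a feature map and its kernel by
$$\psi(\mathbf x)=(\mathbf x^{\otimes j})_{j=0}^{D\Delta},\qquad \kappa(\mathbf x,\mathbf x')=\langle\psi(\mathbf x),\psi(\mathbf x')\rangle=\sum_{j=0}^{D\Delta}\langle\mathbf x,\mathbf x'\rangle^j .$$
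On every trial, $1\le\kappa(\mathbf x^t,\mathbf x^t)\le\bar\kappa$, where $\bar\kappa=(2X)^{2D\Delta}$. A parameter $\bar{\mathbf w}=(\mathbf w_A)_{|A|\le D}$ consists of one vector of the feature space for each monomial, and $\|\bar{\mathbf w}\|^2=\sum_A\|\mathbf w_A\|^2$.

**Lemma 3** *For every admissible competitor there is a parameter $\bar{\mathbf u}$, depending only on the competitor, with $\|\bar{\mathbf u}\|^2\le k^{2D}81^{D\Delta}$ and the following properties on every trial $t$.*

*(i) The vector $\Lambda^{\star t}=(\langle\mathbf u_A,\psi(\mathbf x^t)\rangle)_A$ belongs to $\mathcal K$.*

*(ii) If the competitor makes no margin error on trial $t$, then $\Lambda^{\star t}(p^2)\ge1-\beta/2$ for all $p\in\mathcal P(E(Y^t))$.*

**Proof** Put $\mathbf v_{rs}=(\boldsymbol\omega_r-\boldsymbol\omega_s)/2$. Draw the variables $z_{rs}$, $r<s$, independently with means $\sigma(\langle\mathbf v_{rs},\mathbf x^t\rangle)$. Admissibility places these means in $[-1,1]$. Since $\sigma$ is odd, the same formula gives the mean when $r>s$. The moments of this distribution are
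$$\mathbb E[\chi_A]=\prod_{e\in A}\sigma(\langle\mathbf v_e,\mathbf x^t\rangle).$$

The Chebyshev coefficients of $\sigma$ are at most 2 in absolute value. By the three-term recurrence, the absolute values of the coefficients of the Chebyshev polynomial $T_j$ sum to at most $3^j$. The corresponding sum for $\sigma$ is therefore at most $3^{\Delta+1}\le9^\Delta$. Expanding the product writes it as $\langle\mathbf u_A,\psi(\mathbf x^t)\rangle$, where $\mathbf u_A$ is a combination of tensor products of the vectors $\mathbf v_e$. Each such tensor has norm at most 1, so $\|\mathbf u_A\|\le9^{D\Delta}$. This proves the norm bound and (i).

For (ii), obtain $z'$ from $z$ by setting $z'_e=1$ for all $e\in E(Y^t)$. Each variable changes with probability at most $\delta/2$. Hence $\mathbb E|\chi_A(z)-\chi_A(z')|\le D\delta$ whenever $|A|\le D$. Since $p(z')=1$,
$$|\mathbb E[p(z)^2]-1|\le\|p^2\|_1D\delta\le W^2D\delta=\beta/2 .\qquad ■$$

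The constraint $\|p\|_1\le W$ is what allows $\delta$ to be independent of $k$. It thereby keeps $\gamma$ out of the exponent of $k$.

**The update** Let $\eta=\beta/(2W^4\bar\kappa)$ and $\bar{\mathbf w}^1=\mathbf 0$. Trial $t$ proceeds as follows.

1. Compute $\theta^t_A=\langle\mathbf w^t_A,\psi(\mathbf x^t)\rangle$ for all $A$. Let $\Lambda^t$ be the Euclidean projection of $\boldsymbol\theta^t$ onto $\mathcal K$.
2. Draw $\boldsymbol\rho^t$ from the distribution that Lemma 2 assigns to $\Lambda^t$. Receive $Y^t$, and let $\ell^t=\ell(\Lambda^t;Y^t)$.
3. If $\ell^t=0$, keep $\bar{\mathbf w}^{t+1}=\bar{\mathbf w}^t$. Otherwise let $p$ attain the minimum in Eq. (2) for $(\Lambda^t,Y^t)$, let $\mathbf c^t$ be the coefficient vector of $p^2$, and set
$$\mathbf w'_A=\mathbf w^t_A+\frac{\Lambda^t_A-\theta^t_A}{\kappa(\mathbf x^t,\mathbf x^t)}\,\psi(\mathbf x^t),\qquad \mathbf w^{t+1}_A=\mathbf w'_A+\eta\,c^t_A\,\psi(\mathbf x^t). \tag{4}$$

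**The mistake bound** Fix an admissible competitor, and let $\bar{\mathbf u}$ be as in Lemma 3. Let $e^t\in\{0,1\}$ indicate a margin error on trial $t$. Consider a trial with $\ell^t>0$.

The first step in Eq. (4) changes only the components along $\psi(\mathbf x^t)$, and it makes $\langle\mathbf w'_A,\psi(\mathbf x^t)\rangle=\Lambda^t_A$. Therefore
$$\|\bar{\mathbf w}^t-\bar{\mathbf u}\|^2-\|\bar{\mathbf w}'-\bar{\mathbf u}\|^2=\frac{\|\boldsymbol\theta^t-\Lambda^{\star t}\|^2-\|\Lambda^t-\Lambda^{\star t}\|^2}{\kappa(\mathbf x^t,\mathbf x^t)}\ \ge\ 0, \tag{5}$$
where the inequality holds because $\Lambda^{\star t}\in\mathcal K$.

For the second step we have $\|\mathbf c^t\|_2\le W^2$ and $\Lambda^t(p^2)=1-\beta-(1-4\beta)\ell^t$. Lemma 3 gives $\Lambda^{\star t}(p^2)\ge1-\beta/2-e^t$, because this quantity is nonnegative even on a margin error. Thus
$$\begin{aligned}\|\bar{\mathbf w}'-\bar{\mathbf u}\|^2-\|\bar{\mathbf w}^{t+1}-\bar{\mathbf u}\|^2&=2\eta\big(\Lambda^{\star t}(p^2)-\Lambda^t(p^2)\big)-\eta^2\|\mathbf c^t\|_2^2\,\kappa(\mathbf x^t,\mathbf x^t)\\&\ge2\eta\big((1-4\beta)\ell^t-e^t\big)+\eta\beta/2 .\end{aligned} \tag{6}$$

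We add Eq. (5) and Eq. (6) over the trials with $\ell^t>0$ and discard the terms $\eta\beta/2$. The left-hand sides telescope, which gives
$$(1-4\beta)\sum_t\ell^t\le L^\gamma(\bar{\boldsymbol\omega})+\frac{\|\bar{\mathbf u}\|^2}{2\eta}.$$
By Lemma 2, $\mathbb E[M]\le\sum_t\ell^t$. This proves Eq. (1) with
$$B=\frac{2W^4}{\beta}\,k^{2D}\,(18X)^{2D\Delta}.$$

**Consequences** Suppose that the examples are drawn independently from an arbitrary distribution with $\|\mathbf x\|_2\le X$. Run the algorithm on $m$ examples and return the randomized predictor of a uniformly chosen trial. Taking expectations in Eq. (1) shows that its expected error rate is at most
$$(1+\varepsilon)\,\mathrm{OPT}_\gamma+B/m ,$$
where $\mathrm{OPT}_\gamma$ is the least margin error rate of an almost surely admissible competitor. For fixed $\varepsilon$ and $\gamma$, this is a polynomial-time, distribution-free agnostic learner in both geometries.

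The proof used the competitor only through the vectors $\mathbf v_{rs}=-\mathbf v_{sr}$. The bound therefore also holds against any one-versus-one family with $\|\mathbf v_{rs}\|_2\le1$ and $|\langle\mathbf v_{rs},\mathbf x^t\rangle|\le1$, with margin errors counted at level $\gamma/2$.

## 4 Efficient Implementation

We now verify the running time in Theorem 1. We assume that the inputs and the parameters are rational.

**Evaluating the loss** For $\Lambda\in\mathcal K$, the objective in Eq. (2) is a convex quadratic form in at most $N$ coefficients. The condition that $p$ becomes the constant 1 after substituting $z_e=1$ for $e\in E$ is a system of linear equations. The norm constraint becomes linear with one auxiliary variable per coefficient. Eq. (2) is thus a convex quadratic program, and it can be solved exactly in polynomial time [17].

**Listing the heavy sets** Lemma 2 needs only the heavy sets, and we find them one label at a time. For $Y\subseteq[j]$, define $R_j(Y)$ as in Eq. (2) with $Y\times([j]\setminus Y)$ in place of $E(Y)$. Let $\mathcal H_j$ be the family of sets $Y\subseteq[j]$ with $R_j(Y)>3\beta$.

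Enlarging $E$ enlarges $\mathcal P(E)$, so $R_j(Y\cap[j])\ge R_{j+1}(Y)$ for all $Y\subseteq[j+1]$. Every member of $\mathcal H_{j+1}$ is therefore one of the two extensions of a member of $\mathcal H_j$.

Appendix A proves Lemma 1 for each $R_j$. An antichain of $q$ sets in $\mathcal H_j$ hence satisfies $3\beta q<1+\beta q$, that is, $q<1/(2\beta)$. Sets of equal size form an antichain, so $|\mathcal H_j|\le(j+1)/(2\beta)$. It follows that $O(k^2/\varepsilon)$ quadratic programs suffice to compute $\mathcal H_k$.

**Sampling a ranking** Build a network with an arc $Y^-\to Y^+$ for each heavy set, and require a flow of at least $\phi(Y)$ on this arc. Add an arc $Y_1^+\to Y_2^-$ whenever $Y_1\subsetneq Y_2$. Join a source to every $Y^-$ and every $Y^+$ to a sink. Paths in this network are chains. A path decomposition of a minimum flow thus gives the distribution in Lemma 2, with polynomially many chains and rational probabilities.

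**Projecting** The projection is a semidefinite program, and an approximate solution suffices. Every monomial of degree at most $D$ is a product $\chi_{A_1}\chi_{A_2}$ of two monomials of degree at most $2d+1$. Applying $\Lambda$ to $(\chi_{A_1}\pm\chi_{A_2})^2$ shows that $\mathcal K\subseteq[-1,1]^N$. The uniform distribution has the identity as its moment matrix. Hence, within the hyperplane $\Lambda(1)=1$, the set $\mathcal K$ contains a ball of radius $1/N$ around this point.

The ellipsoid method [15] therefore approximates the projection in time polynomial in the input length and the number of accurate digits. Moving the result slightly toward the center of the ball and rounding it gives a point of $\mathcal K$ within distance $\xi=\eta\beta/(8N)$ of the exact projection. Its bit length is polynomial in $N$ and $\log(1/\xi)$.

We use this point as $\Lambda^t$. Since $\mathcal K$ has diameter at most $2\sqrt N$, the expression in Eq. (5) is then at least $-4\sqrt N\xi\ge-\eta\beta/2$. The discarded term of Eq. (6) absorbs this error.

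**Storing the parameter** We keep $\mathbf w_A=\sum_i\alpha^i_A\psi(\mathbf x^i)$, where $i$ ranges over the update trials, so only kernel evaluations are needed. By Eq. (4), the coefficients solve the nonsingular triangular system
$$\sum_{i\le t}\kappa(\mathbf x^i,\mathbf x^t)\,\alpha^i_A=\Lambda^t_A+\eta\,\kappa(\mathbf x^t,\mathbf x^t)\,c^t_A ,$$
with one equation for each update trial $t$. By Cramer's rule, their bit lengths remain polynomial. This completes the proof of Theorem 1.

## 5 Lower Bounds

In this section we examine the exponent of $k$ in Eq. (1). We take $X=1$, so instances and weight vectors range over the unit ball.

**Convex surrogates** The analysis of [21], like ours, bounds the learner's mistakes by a convex loss and then compares this loss with that of the competitor. The following definition describes such arguments without restricting the feature map, the loss or the prediction rule.

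A *convex surrogate with slack $\varepsilon$* consists of a Hilbert space $H$, a point $\mathbf u(\bar{\boldsymbol\omega})\in H$ for each competitor, continuous convex functions $\ell(\cdot\,;\mathbf x,Y):H\to\mathbb R$, and a randomized ranking rule $\boldsymbol\rho(\mathbf w,\mathbf x)$. For all $\mathbf x$ and $Y$ they must satisfy two conditions.

(a) For every $\mathbf w$ in the convex hull of the points $\mathbf u(\bar{\boldsymbol\omega})$, the probability that $\boldsymbol\rho(\mathbf w,\mathbf x)$ errs on $Y$ is at most $\ell(\mathbf w;\mathbf x,Y)$.

(b) The loss $\ell(\mathbf u(\bar{\boldsymbol\omega});\mathbf x,Y)$ is at most $1+\varepsilon$. It is at most $\varepsilon$ if $\bar{\boldsymbol\omega}$ makes no margin error on $(\mathbf x,Y)$.

Let $U=\sup\|\mathbf u(\bar{\boldsymbol\omega})\|$, and let $G$ be the supremum of the Lipschitz constants of the losses. The *size* of the surrogate is $\min\{\dim H,\ U^2G^2\}$. The first quantity is the number of parameters of an explicit method, and the second governs the standard regret bound of a kernel method.

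Eq. (2) and Eq. (3) make sense for every vector in $\mathbb R^N$. Composed with the map $\bar{\mathbf w}\mapsto(\langle\mathbf w_A,\psi(\mathbf x)\rangle)_A$, they define convex losses with $G\le2W^2\sqrt{\bar\kappa}$. By Lemmas 2 and 3, these losses form a surrogate with slack $\varepsilon$ and size $k^{O(1/\sqrt\varepsilon)}2^{O(1/(\varepsilon\gamma))}$.

**Theorem 2** *Let $0<\varepsilon\le1/100$, $0<\gamma\le\sqrt\varepsilon$, $k\ge\varepsilon^{-6}$ and $n\ge k+1$. Every convex surrogate with slack $\varepsilon$ has size at least $k^{1/(16\sqrt\varepsilon)}$. This holds even if (a) and (b) are required only for $|Y|=1$.*

The proof appears in Appendix B. For fixed $\varepsilon$ and $\gamma$ in this range and $n>k$, the least possible size is thus $k^{\Theta(1/\sqrt\varepsilon)}$ as $k\to\infty$.

**Arbitrary efficient algorithms** An $h$-XOR formula on $v$ variables is a list of $m$ constraints $\prod_{j\in S_t}a_j=c_t$, where $|S_t|=h$ and all values are in $\{\pm1\}$. A *$\zeta$-refuter* is a randomized test with two properties. It accepts with probability at least $3/4$ whenever some assignment satisfies at least a $(1+\zeta)/2$ fraction of the constraints. It accepts with probability at most $1/4$ when the formula is uniformly random.

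**Theorem 3** *Fix $h\ge1$ and $\zeta\in(0,1]$, and let $\varepsilon=\zeta2^{-h-2}$ and $\gamma=1/\sqrt h$. Suppose that a polynomial-time online label ranker guarantees $\mathbb E[M]\le(1+\varepsilon)L^\gamma(\bar{\boldsymbol\omega})+B(k)$ for all sequences and competitors in the unit ball. Then there is a polynomial-time $\zeta$-refuter for $h$-XOR formulas with $m\ge\max\{B(2v)/\varepsilon,\ \varepsilon^{-3}\}$ constraints.*

The proof appears in Appendix C. Known polynomial-time refuters need about $v^{h/2}$ constraints [1]. Assume the conjecture that $v^{\Omega(h)}$ constraints are necessary for some fixed $\zeta$; a weaker assumption of this kind is used in [7]. Then every polynomial-time algorithm needs an exponent $\Omega(\log(1/\varepsilon))$ at margins of order $1/\sqrt{\log(1/\varepsilon)}$.

Two questions remain open. For algorithms that do not use a convex surrogate, we have not determined where the exponent lies between $\log(1/\varepsilon)$ and $1/\sqrt\varepsilon$. Also, both lower bounds let $\gamma$ shrink with $\varepsilon$, so they do not exclude a smaller exponent when $X=1$, $\gamma$ is fixed and $\varepsilon\to0$. Finally, the constants in Theorem 1 are large, and we make no claim that the algorithm is practical.

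## A Proof of Lemma 1

The case $q=1$ follows from $R\le1$, so let $q\ge2$. We let the sets play a round-robin tournament in which one comparison decides each match. A set on which $z$ is correct wins all its matches. In any tournament only a few players can lose few matches, and we prove this fact by low-degree sums of squares, one scale at a time.

**The tournament** For $i<i'$ choose $r\in Y_i\setminus Y_{i'}$ and $s\in Y_{i'}\setminus Y_i$. Then $(r,s)\in E(Y_i)$ and $(s,r)\in E(Y_{i'})$. Put $b_{ii'}=(1-z_{rs})/2$ and $b_{i'i}=(1-z_{sr})/2$, so that $b_{ii'}$ indicates that $i$ loses to $i'$. For all $i\ne i'$ we have $b_{ii'}+b_{i'i}=1$ and $b_{ii'}=b_{ii'}^2\in\Sigma_1$. Define
$$y_i=1-\frac2q\sum_{i'\ne i}b_{ii'} .$$
This is the average of the constant 1 and $q-1$ variables $z_e$ with $e\in E(Y_i)$. Hence $\|y_i\|_1\le1$, and $y_i=1$ whenever $z_e=1$ for all $e\in E(Y_i)$. Moreover, both
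$$1-y_i=\frac2q\sum_{i'\ne i}b_{ii'}\qquad\text{and}\qquad1+y_i=\frac2q\Big(1+\sum_{i'\ne i}b_{i'i}\Big)$$
belong to $\Sigma_1$.

The Markov–Lukács theorem [23] states that a univariate polynomial of degree at most $2a$ that is nonnegative on $[-1,1]$ has the form $P(y)^2+(1-y^2)Q(y)^2$, with $\deg P\le a$ and $\deg Q\le a-1$. We apply it with $a=d-1$. Since $\Sigma_a\Sigma_{a'}\subseteq\Sigma_{a+a'}$, we obtain
$$g\ge0\text{ on }[-1,1]\ \text{ and }\ \deg g\le2d-2\quad\Longrightarrow\quad g(y_i)\in\Sigma_d . \tag{7}$$

**The polynomials** For $1\le j\le J$ define
$$f_j(y)=\prod_{l=0}^{j-1}\frac{1+T_{2^l}(y)}2,\qquad g_j=f_1f_2\cdots f_j,\qquad g_0=1 .$$
The polynomial $f_j$ is a normalized Fejér kernel. Indeed, for $y=\cos2\alpha$,
$$f_j(y)=\prod_{l=0}^{j-1}\cos^2(2^l\alpha)=\frac{\sin^2(2^j\alpha)}{4^j\sin^2\alpha},\qquad\frac{1-y}2=\sin^2\alpha .$$
It follows that $g_j(1)=1$ and that, on $[-1,1]$,
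$$0\le g_j\le1,\qquad\frac{1-y}2\,g_j(y)\le4^{-j}g_{j-1}(y). \tag{8}$$
We have $\deg g_j=2^{j+1}-2-j\le2d-3$. Hence Eq. (7) applies to each inequality in Eq. (8).

Let $p_i=g_J(y_i)$. The identity $T_{2a}=2T_a^2-1$ gives $\|T_{2^l}(y_i)\|_1\le3^{2^l-1}$ by induction. Each factor $(1+T_{2^l}(y_i))/2$ thus has norm at most $3^{2^l}$, and $\|p_i\|_1\le3^{\deg g_J}\le W$. We conclude that $p_i\in\mathcal P(E(Y_i))$.

**The recursion** Let $\nu_j=\sum_i\Lambda(g_j(y_i))$. Fix $j\ge1$, and write $G_i=g_j(y_i)$ and $S=\sum_iG_i$. Because $b_{ii'}+b_{i'i}=1$,
$$S^2=\sum_iG_i^2+2\sum_i\sum_{i'\ne i}b_{ii'}G_iG_{i'} .$$
By Eq. (7), the polynomials $G_i(1-G_i)$ and $b_{ii'}G_i(1-G_{i'})$ belong to $\Sigma_{2d+1}$. So does $(S-\nu_j)^2$. Since $\Lambda$ is nonnegative on this cone,
$$\begin{aligned}\nu_j^2\le\Lambda(S^2)&\le\nu_j+2\sum_i\Lambda\Big(G_i\sum_{i'\ne i}b_{ii'}\Big)\\&=\nu_j+2q\sum_i\Lambda\Big(\frac{1-y_i}2\,g_j(y_i)\Big)\ \le\ \nu_j+2q\,4^{-j}\,\nu_{j-1}.\end{aligned} \tag{9}$$
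The last step uses Eq. (7) and Eq. (8) once more.

We claim that $\nu_j\le1+8q4^{-j}$ for all $j\le J$. This holds for $\nu_0=q$. Assume that it holds for $j-1$, and put $\lambda=q4^{-j}$. By Eq. (9),
$$\nu_j(\nu_j-1)\le2\lambda(1+32\lambda)\le8\lambda(1+8\lambda).$$
The function $\nu\mapsto\nu(\nu-1)$ is increasing for $\nu\ge1$, so $\nu_j\le1+8\lambda$. This proves the claim.

Finally, $p_i(1-p_i)\in\Sigma_{2d}$, and therefore
$$\sum_iR(\Lambda,Y_i)\le\sum_i\Lambda(p_i^2)\le\nu_J\le1+\frac{8q}{d^2}=1+\beta q .$$
The construction compares only labels in $\bigcup_iY_i$. It therefore proves the same inequality for the functions $R_j$ of Sec. 4. ■

## B Proof of Theorem 2

Let $q=\lfloor1/(10\varepsilon)\rfloor-1$, $K=\lfloor(k-1)/(2q)\rfloor$ and $h=\lceil\sqrt q/2\rceil$. The assumptions give $q\ge9$, $q\ge1/(16\varepsilon)$, $q^3\le\sqrt k/1000$ and $K\ge k/(4q)$. Consequently,
$$h\ge2,\qquad h\ge\frac1{8\sqrt\varepsilon},\qquad\frac{\sqrt K}q\ge15\,k^{1/4}. \tag{10}$$

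**The examples** We use a default label $*$ and one label $(i,j,b)$ for each $i\in[q]$, $j\in[K]$ and $b\in\{\pm1\}$. Each of these labels has its own coordinate, with basis vector $\mathbf e_*$ or $\mathbf e_{(i,j,b)}$.

A sign matrix $a\in\{\pm1\}^{q\times K}$ defines a competitor. Its default label has weight vector $\mathbf e_*/2$. The label $(i,j,b)$ has weight vector $\mathbf e_{(i,j,b)}$ if $a_{ij}=b$. All other weight vectors are zero.

An instance is specified by one pair $(j_i,b_i)$ for each $i\in[q]$:
$$\mathbf x=\frac1{\sqrt{q+1}}\Big(\mathbf e_*+\sum_{i=1}^q\mathbf e_{(i,j_i,b_i)}\Big).$$
For this instance let $Y_0=\{*\}$ and $Y_i=\{(i,j_i,b_i)\}$. Define the *pattern* $\pi(\mathbf x,a)\in\{\pm1\}^q$ by $\pi_i=b_ia_{ij_i}$, and let $|\pi|$ be its number of positive entries.

Up to the factor $1/\sqrt{q+1}$, the default label has score $1/2$, the label $(i,j_i,b_i)$ has score 1 if $\pi_i=1$, and all other scores are 0. Also, $1/(2\sqrt{q+1})\ge\sqrt\varepsilon\ge\gamma$. Hence the competitor makes no margin error on $Y_0$ if $|\pi|=0$. It makes none on $Y_i$ if $\pi_i$ is the only positive entry.

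**From a surrogate to a matrix** Consider a surrogate of finite size $s$. Let $\mathbf u_a$ be the point of the competitor $a$, and let $\Omega$ be the convex hull of these finitely many points. Fix $\mathbf x$, and define the concave functions
$$r_i(\mathbf w)=1+\varepsilon-\ell(\mathbf w;\mathbf x,Y_i),\qquad0\le i\le q .$$
A ranking is correct on at most one singleton. Condition (a) therefore gives $\sum_ir_i\le1+(q+1)\varepsilon\le1.1$ on $\Omega$. By condition (b), $r_i(\mathbf u_a)\ge0$ always, and $r_i(\mathbf u_a)\ge1$ if $a$ makes no margin error on $Y_i$.

Let $\mathbf w^\circ$ maximize $\sum_ir_i$ over $\Omega$. By the sum rule for subdifferentials of continuous convex functions, there are supergradients $\mathbf g_i$ of $r_i$ at $\mathbf w^\circ$ with $\langle\sum_i\mathbf g_i,\mathbf w-\mathbf w^\circ\rangle\le0$ on $\Omega$. The affine functions
$$\tilde r_i(\mathbf w)=r_i(\mathbf w^\circ)+\langle\mathbf g_i,\mathbf w-\mathbf w^\circ\rangle$$
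then satisfy $\tilde r_i\ge r_i$, and their sum is at most 1.1 on $\Omega$. Put $F(\mathbf x,a)=\tilde r_0(\mathbf u_a)$. We have shown that
$$0\le F\le1.1,\qquad F\ge1\ \text{ if }|\pi|=0,\qquad F\le0.1\ \text{ if }|\pi|=1 . \tag{11}$$

View $F$ as a matrix indexed by $\mathbf x$ and $a$. Let $\tau$ be its trace norm divided by the square root of its number of entries. The rank of $F$ is at most $\dim H+1$, so $\tau\le1.1\sqrt{\dim H+1}$.

For any fixed $a_0$ we can also write $F(\mathbf x,a)=F(\mathbf x,a_0)+\langle\mathbf g_0,\mathbf u_a-\mathbf u_{a_0}\rangle$, where $\mathbf g_0$ depends only on $\mathbf x$ and $\|\mathbf g_0\|\le G$. The trace norm of a product is at most the product of the Frobenius norms, so $\tau\le1.1+2UG$. The two bounds together give
$$\tau\le1.1+2\sqrt s . \tag{12}$$

**Fourier decay** Draw $\mathbf x$ and $a$ uniformly and independently. The pattern $\pi$ is then uniform, and the function $f(\pi)=\mathbb E[F\mid\pi]$ inherits the three properties in Eq. (11). Its Fourier coefficients are $\hat f(I)=\mathbb E[F\prod_{i\in I}\pi_i]$.

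Let $\varphi(\mathbf x)$ and $\vartheta(a)$ have mean square 1. Averaging over $a$ first, and then applying the Cauchy–Schwarz inequality and Parseval's identity, we get
$$\Big|\mathbb E\Big[\varphi(\mathbf x)\vartheta(a)\prod_{i\in I}\pi_i\Big]\Big|\le\Big(\mathbb E_{\mathbf x}\,\hat\vartheta\big(\{(i,j_i):i\in I\}\big)^2\Big)^{1/2}\le K^{-|I|/2}.$$
The singular value decomposition writes $F$ as a combination of such products $\varphi\vartheta$, with nonnegative coefficients that sum to $\tau$. Hence $|\hat f(I)|\le\tau K^{-|I|/2}$. Using Eq. (10),
$$\sum_{|I|\ge h}|\hat f(I)|\le\tau\sum_{l\ge h}(q/\sqrt K)^l\le2\tau\,(q/\sqrt K)^h . \tag{13}$$

**The degree bound** We use the inequality of Ehlich–Zeller and Rivlin–Cheney, in the form given in [19]. Suppose that a univariate polynomial $P$ takes values in an interval of length $l$ at $0,1,\dots,q$, and that $|P'|\ge c$ somewhere in $[0,q]$. Then $\deg P\ge\sqrt{cq/(c+l)}$.

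Assume that the left-hand side of Eq. (13) is at most 0.1. Truncate $f$ to degree $h-1$ and average it over the patterns with a given value of $|\pi|$. By Minsky–Papert symmetrization (see [19]), the result is a polynomial $P$ in $|\pi|$ of degree at most $h-1<\sqrt q/2$. It satisfies $P(0)\ge0.9$ and $P(1)\le0.2$, and it takes values in $[-0.1,1.2]$ at $0,\dots,q$. The inequality, with $c=0.7$ and $l=1.3$, gives $\deg P\ge\sqrt{0.35q}>\sqrt q/2$. This is a contradiction.

The left-hand side of Eq. (13) therefore exceeds 0.1. By Eq. (10),
$$\tau\ge\frac{(15k^{1/4})^h}{20}\ge11\,k^{h/4}.$$
Eq. (12) now gives $s\ge k^{h/2}\ge k^{1/(16\sqrt\varepsilon)}$. ■

## C Proof of Theorem 3

Take $n=v$, and use the $k=2v$ literals $(j,\pm1)$ as labels. For the $t$th constraint, draw $y\in\{\pm1\}^{S_t}$ uniformly among the $2^{h-1}$ vectors whose product is $c_t$. Present the example
$$\mathbf x^t=\frac1{\sqrt h}\sum_{j\in S_t}\mathbf e_j,\qquad Y^t=\{(j,y_j):j\in S_t\}.$$
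A run *passes* if the learner is correct on at least $(2^{-h}+\varepsilon)m$ trials. The test performs $\lceil2/\varepsilon\rceil$ runs with fresh randomness, and it accepts if one of them passes.

Suppose that the formula is random. Given the past of a run and $S_t$, the set $Y^t$ is uniform over $2^h$ sets of equal size. Any ranking is correct on at most one of them. By the Azuma–Hoeffding inequality, a run passes with probability at most $e^{-2m\varepsilon^2}\le e^{-2/\varepsilon}$. Since $\varepsilon\le1/8$, a union bound shows that the test accepts with probability less than $1/4$.

Now suppose that an assignment $a$ satisfies at least $(1+\zeta)m/2$ constraints. Let $\boldsymbol\omega_{(j,b)}=\mathbf e_j$ if $a_j=b$, and let $\boldsymbol\omega_{(j,b)}=\mathbf 0$ otherwise. On each satisfied constraint, $y$ agrees with $a$ on $S_t$ with probability $2^{1-h}$, and in that case the competitor attains margin $1/\sqrt h$. Hence
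$$\mathbb E[L^\gamma(\bar{\boldsymbol\omega})]\le\big(1-(1+\zeta)2^{-h}\big)m=(1-2^{-h}-4\varepsilon)\,m .$$
We have $\varepsilon L^\gamma\le\varepsilon m$ and $B(2v)\le\varepsilon m$, so the expected fraction of correct trials is at least $2^{-h}+2\varepsilon$. This fraction never exceeds 1, and therefore each run passes with probability at least $\varepsilon$. The test accepts with probability at least $1-e^{-2}>3/4$. ■
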